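\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\gap}{\E\big[\,|G_S(X_k)|\;\big|\;S\big]}
\newcommand{\eps}{\varepsilon}

\title{Generalization Bounds for the Iterates of Markov Algorithms\\ through a Discrete Entropy Flow}
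\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy flow method bounds the generalization error of a learning algorithm by comparing it with an ergodic, data-independent Markov chain. Dupuis, Haddouche, Deligiannidis and Simsekli extended it to general Markov algorithms, assuming that this chain satisfies a modified logarithmic Sobolev inequality with some constant $\gamma$. Their bound concerns the algorithm stopped after a Poisson number of steps, and it depends on the unknown density of the output. Under the same inequality, we prove a bound of the same form for every actual iterate. We need neither reversibility, aperiodicity, time-homogeneity nor convergence of the algorithm. Up to an absolute constant, the price is an additive term $\frac12\log(1/\gamma)$, which we show to be optimal, including the factor $\frac12$. We then eliminate the unknown density: if the algorithm approximately dominates a fraction of the prior kernel, one-step Kullback--Leibler divergences suffice, and they are discounted at an optimal rate. Finally, we obtain a bound for the output of a single run and apply our results to mini-batch simulated annealing on general parameter spaces.
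\end{abstract}

\section{Introduction}

A learning algorithm is useful only if its performance on the training set carries over to new data. Let $\hcal$ be a standard Borel parameter space, $\mu_z$ a distribution on a data space $\mathcal Z$, and $\ell:\hcal\times\mathcal Z\to\R$ a measurable loss. Given a sample $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$, the \emph{generalization error} of $x\in\hcal$ is
\[
G_S(x):=\int\ell(x,z)\,\der\mu_z(z)-\frac1n\sum_{i=1}^n\ell(x,z_i).
\]
We study algorithms that produce random iterates $X_0,X_1,\dots$ from $S$, such as stochastic gradient descent (SGD), stochastic gradient Langevin dynamics (SGLD) or simulated annealing. We look for high-probability bounds on $G_S(X_k)$ that do not deteriorate as $k$ grows.

\paragraph{Time-uniform bounds for iterative algorithms.}
PAC-Bayesian theory \citep{mcallester,catoni} reduces this question to estimating the Kullback--Leibler (KL) divergence between the law of $X_k$ and a data-free prior $\pi$. For Langevin algorithms, time-uniform estimates follow by differentiating such a divergence and applying a logarithmic Sobolev inequality (LSI) \citep{mou,li,futami}. This is the \emph{entropy flow} method. Other additive noises have been treated through the contraction of total variation by the noise channel \citep{wang,lee}. \citet{harel} cover all time-homogeneous Markov algorithms, provided one can bound the Gibbs potential of an invariant law of the algorithm itself.

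\paragraph{The Poissonized entropy flow.}
The closest work to ours is that of \citet{dupuis}. They take $\pi$ to be invariant for a data-free kernel $P$ satisfying a modified LSI with constant $\gamma$. They replace an algorithm with kernel $P_S$ by $X_{N_T}$, where $N$ is an independent Poisson process. For $\Sigma^2$-subgaussian losses, and under a compatibility condition, their main bound (Section~3.4 there) states that with probability at least $1-\zeta$, for all $T>0$,
\begin{equation}\label{eq:source}
\E[G_S(X_{N_T})\mid S]\le\frac{2\Sigma}{\sqrt n}\Big\{\int_0^Te^{-\gamma(T-t)}\Delta(t)\,\der t+e^{-\gamma T}\KL{\mu_0}{\pi}+\log\frac3\zeta\Big\}^{1/2}.
\end{equation}
Here $\mu_0$ is the initial law, and the \emph{expansion term} $\Delta(t)$ is the mean of $(P_S-P)\log(\der\rho_t/\der\pi)$ under the law $\rho_t$ of $X_{N_t}$.

This leaves three problems. First, \eqref{eq:source} controls a mixture of iterates in which $X_k$ has weight at most of order $k^{-1/2}$. To return to $X_k$, \citet{dupuis} assume that the data-dependent chain converges, and their error depends on its mixing rate. Second, $\Delta(t)$ involves the unknown density of $\rho_t$. They remove this dependence for strongly log-concave diffusion priors, and otherwise need estimates on that density. Third, the bound is an average over runs of the algorithm.

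\paragraph{Discrete versus continuous time.}
The first problem cannot be solved by iterating a one-step inequality. A modified LSI expresses entropy decay for the Poissonized chain \citep{diaconis,bobkov}. It gives no comparable entropy contraction for $P$ itself, even if $P$ is reversible and positive semidefinite \citep{caputo}, and a periodic $P$ does not contract entropy at all. One-step contraction does follow from hypercontractivity of $P$ \citep{salez}, but this is a strictly stronger hypothesis.

\subsection{Contributions}

We address the three problems while assuming only the modified LSI on the prior. Our approach leaves the clock of the algorithm unchanged and smooths the \emph{test functions} in time. We apply the modified LSI to mixtures of about $\gamma^{-1/2}$ consecutive iterates, and recover the entropy of the last iterate as a boundary term in a summation by parts.

\begin{enumerate}
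\item We prove the counterpart of \eqref{eq:source} for the iterates themselves (Theorem~\ref{thm:main}). With probability at least $1-\zeta$, for all $k\ge1$,
\[
\gap\le\frac{2\Sigma}{\sqrt n}\Big\{\sum_{j<k}(1-\gamma)^{k-1-j}\Delta_j+(1-\gamma)^k\KL{\mu_0}{\pi}+\log\frac{1}{\zeta\sqrt\gamma}+11\Big\}^{1/2},
\]
where $\Delta_j$ is the expansion term of step $j$. The algorithm only needs to have iterates with finite KL divergence from $\pi$.
\item The factor $2$ can be brought arbitrarily close to $\sqrt2$, and the bound is then asymptotically attained. In particular, the term $\frac12\log(1/\gamma)$ is necessary (Proposition~\ref{prop:price}).
\item For algorithms satisfying an approximate minorization condition, we replace $\Delta_j$ by the one-step KL divergence between the two kernels, with no density-dependent remainder (Theorem~\ref{thm:explicit}). Both the discount rate and the range of the condition are optimal (Proposition~\ref{prop:rate}).
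\item If the one-step $\chi^2$-divergences are also bounded, we control $G_S(X_k)$ itself with high probability (Theorem~\ref{thm:single}), with the optimal order of dependence on the confidence level.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:background} collects the tools we use. Section~\ref{sec:flow} contains the discrete entropy flow and the main bound. Section~\ref{sec:discrepancy} makes the bound explicit, and Section~\ref{sec:applications} treats examples. The longer proofs are in the appendix.

\paragraph{Notation.}
We write $\nu(f):=\int f\,\der\nu$ and $\Ent_\nu(f):=\nu(f\log f)-\nu(f)\log\nu(f)$. A Markov kernel $K$ acts on functions by $Kf(x)=\int f(y)K(x,\der y)$ and on measures by $(\nu K)(f)=\nu(Kf)$. The identity kernel is $I$, and $\Pi$ is the kernel $\Pi(x,\cdot)=\pi$. We set $\chi^2(\rho\,\|\,\nu):=\nu((\der\rho/\der\nu-1)^2)$; like $\KL{\rho}{\nu}$, it is infinite unless $\rho\ll\nu$. Finally, $h(y):=(1+y)\log(1+y)-y$ for $y\ge-1$, and sums over $j<k$ start at $j=0$.

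\section{Technical Background}\label{sec:background}

\subsection{Prior kernels and modified LSIs}

Throughout, $P$ is a Markov kernel on $\hcal$ with invariant probability measure $\pi$. Neither depends on $S$.

\begin{definition}[Modified LSI]
The pair $(\pi,P)$ satisfies the modified $\gamma$-LSI if, for all positive $f$ with $f\log f\in L^1(\pi)$,
\[
\ecal(\log f,f):=\pi\big(f\,(I-P)\log f\big)\ge\gamma\,\Ent_\pi(f).
\]
\end{definition}

The constant can always be decreased, and we take $\gamma\in(0,1)$. We often use the Donsker--Varadhan inequality: for measurable $\varphi$ bounded from below,
\begin{equation}\label{eq:dv}
\rho(\varphi)\le\KL{\rho}{\nu}+\log\nu(e^\varphi).
\end{equation}

\subsection{PAC-Bayesian bounds}

We always assume that the loss is $\Sigma^2$-subgaussian: for $Z\sim\mu_z$, all $x\in\hcal$ and all $\lambda\in\R$, we have $\E e^{\lambda(\ell(x,Z)-\E\ell(x,Z))}\le e^{\lambda^2\Sigma^2/2}$. We fix a confidence level $\zeta\in(0,1)$ and a parameter $\eps\in(0,1/4]$. The following bound is standard.

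\begin{lemma}\label{lem:pac}
With probability at least $1-\zeta$ over $S$, every probability measure $\rho$ satisfies
\[
\rho(|G_S|)^2\le\frac{2\Sigma^2}{(1-\eps)n}\Big(\KL{\rho}{\pi}+\log\frac1{\zeta\sqrt\eps}\Big).
\]
\end{lemma}

\begin{proof}
Each $G_S(x)$ is centered and $(\Sigma^2/n)$-subgaussian. Writing $e^{y^2/2}=\E e^{y\xi}$ with $\xi\sim\mathcal N(0,1)$ gives
\begin{equation}\label{eq:square}
\E\exp\big(\lambda nG_S(x)^2/(2\Sigma^2)\big)\le(1-\lambda)^{-1/2},\qquad0\le\lambda<1.
\end{equation}
Take $\lambda=1-\eps$ and integrate against $\pi$. Then apply Markov's inequality, \eqref{eq:dv} and Jensen's inequality.
\end{proof}

Our bounds are stated with the constants
\[
C_\eps:=\frac{\sqrt2}{1-\eps},\qquad\Lambda:=\log\frac1\zeta+\frac32\log\frac1\eps+8.
\]
For $\eps=1/4$, we have $C_\eps<2$ and $\Lambda<\log(1/\zeta)+11$.

\section{Entropy Flow and Generalization of the Iterates}\label{sec:flow}

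\subsection{Setting and test functions}

An algorithm is described by an initial law $\mu_0$ and kernels $K_0,K_1,\dots$, all depending measurably on $S$. The law of $X_j$ given $S$ is $\mu_j$, so that $\mu_{j+1}=\mu_jK_j$. Only this relation is used. Non-Markovian algorithms are therefore included, by taking for $K_j$ the conditional law of $X_{j+1}$ given $(S,X_j)$. We write
\[
H_j:=\KL{\mu_j}{\pi},\qquad v_j:=\frac{\der\mu_j}{\der\pi},
\]
and we choose finite versions of the densities.

Fix a horizon $k\ge1$ and a rate $\kappa\in(0,1)$. We define discount weights $\omega$ and a probability distribution $\theta$ on $\Z$ by
\[
\omega_j:=(1-\kappa)^{k-1-j}\quad(0\le j<k),\qquad\omega_k:=\eps,\qquad\theta(i):=\tanh(\sqrt\kappa/2)\,e^{-\sqrt\kappa|i|}.
\]
For $t\in\Z$, we mix the iterates whose index is close to $t$:
\[
Z_t:=\sum_{j=0}^k\omega_j\theta(t-j),\qquad F_t:=\frac1{Z_t}\sum_{j=0}^k\omega_j\theta(t-j)v_j,\qquad f_t:=1+F_t,\qquad g_t:=\log f_t.
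\]
Each $F_t$ is a probability density with respect to $\pi$, and $g_t\ge0$. The test function attached to step $j\in\Z$ is
\[
\psi_j:=\sum_{t\in\Z}\theta(t-j)\,g_t.
\]

Suppose that $H_0,\dots,H_k$ are finite. All $g_t$ and $\psi_j$ lie between $0$ and $\bar g:=\log(1+\sum_{j\le k}v_j)$, and \eqref{eq:dv} gives $\nu(\bar g)\le\KL{\nu}{\pi}+\log(k+2)$. Since $\KL{\mu_jP}{\pi}\le H_j$ by data processing, we have
\begin{equation}\label{eq:integrable}
\pi(\bar g)+\mu_j(\bar g)+\mu_j(P\bar g)<\infty,\qquad j\le k.
\end{equation}

\begin{definition}[Expansion term]
For $j<k$, we set $\Delta_j:=\mu_j\big((K_j-P)\psi_j\big)$. This quantity also depends on $k$, $\kappa$ and $\eps$.
\end{definition}

As in \eqref{eq:source}, the difference of the two kernels is tested against log-densities of mixtures of iterates. It vanishes when $K_j=P$.

\subsection{The discrete entropy flow}

The next theorem replaces the entropy flow formula and Gr\"onwall's lemma. Its basic case is $a_t=(P-I)g_t$ and $m=0$, in which (E.2) is the modified LSI. The additional freedom is used in Sections~\ref{sec:discrepancy} and~\ref{sec:applications}.

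\begin{theorem}[Discrete entropy flow]\label{thm:flow}
Assume that $H_0,\dots,H_k$ are finite, and let $m\ge0$. Suppose that there are functions $a_t\in L^1(f_t\,\der\pi)$ and a bounded family of real numbers $(c_{j,t})$ such that, for all $t\in\Z$ and $j<k$,
\begin{itemize}
\item[\textup{(E.1)}] $a_t\ge(P-I)g_t$, $\pi$-almost everywhere;
\item[\textup{(E.2)}] $\pi(f_ta_t)\le-(\kappa+m)\Ent_\pi(f_t)$;
\item[\textup{(E.3)}] $\mu_{j+1}(g_t)-\mu_j(g_t)\le\mu_j(a_t)+m\,\mu_j(g_t)+c_{j,t}$.
\end{itemize}
Then, with $c_j:=\sum_t\theta(t-j)c_{j,t}$,
\[
(1-\eps)H_k\le\sum_{j<k}(1-\kappa)^{k-1-j}c_j+(1-\kappa)^kH_0+\frac12\log\frac1\kappa+\frac{2m}\kappa+\log\frac1\eps+8.
\]
\end{theorem}

The proof is in Appendix~\ref{app:flow}, and it explains our choice of $\theta$. Sliding a window of width $w$ costs about $w^{-2}$ per step, hence $(\kappa w^2)^{-1}$ after discounting. Singling out the last iterate from the window costs $\log w$. These costs are balanced at $w=\kappa^{-1/2}$.

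\subsection{Generalization bounds under modified log-Sobolev inequalities}

We can now state our main result.

\begin{theorem}[Generalization of the iterates]\label{thm:main}
Assume that $(\pi,P)$ satisfies the modified $\gamma$-LSI and that, almost surely, $H_j<\infty$ for all $j$. Define $\Delta_j$ with $\kappa=\gamma$. Then, with probability at least $1-\zeta$ over $S$, for all $k\ge1$,
\[
\gap\le\frac{C_\eps\Sigma}{\sqrt n}\Big\{\sum_{j<k}(1-\gamma)^{k-1-j}\Delta_j+(1-\gamma)^kH_0+\frac12\log\frac1\gamma+\Lambda\Big\}^{1/2}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:flow} with $\kappa=\gamma$, $m=0$, $a_t=(P-I)g_t$ and $c_{j,t}=\mu_j((K_j-P)g_t)$. Integrability and boundedness follow from \eqref{eq:integrable}. Conditions (E.1) and (E.3) are equalities, (E.2) is the modified LSI, and $c_j=\Delta_j$. Insert the resulting bound on $H_k$ in Lemma~\ref{lem:pac}, whose event does not depend on $k$.
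\end{proof}

\begin{remark}[Comparison with the Poissonized bound]
Our hypotheses on the algorithm are weaker than those behind \eqref{eq:source}. Indeed, the latter make $\KL{\rho_t}{\pi}$ finite, and $\mu_j$ is bounded by a multiple of $\rho_t$. The discount factors correspond exactly, since for every nonnegative sequence $(c_j)$,
\[
\E(1-\gamma)^{N_T}=e^{-\gamma T},\qquad\E\sum_{j<N_T}(1-\gamma)^{N_T-1-j}c_j=\int_0^Te^{-\gamma(T-t)}\,\E c_{N_t}\,\der t.
\]
The two expansion terms use different mixtures, and we do not claim an inequality between them. Proposition~\ref{prop:wasserstein} and Corollary~\ref{cor:ou} show that the same local estimates are available.
\end{remark}

The term $\frac12\log(1/\gamma)$ does not appear in \eqref{eq:source}. It cannot be avoided, even for time-homogeneous algorithms with a data-free initialization.

\begin{proposition}[The price of depoissonization]\label{prop:price}
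There is a sequence of learning problems with $\Sigma=1$, of priors with modified LSI constants $\gamma\to0$, of time-homogeneous algorithms started at a fixed point, and of horizons $k$, such that for every $n$,
\[
\sum_{j<k}(1-\gamma)^{k-1-j}|\Delta_j|+(1-\gamma)^kH_0\longrightarrow0,\qquad\frac{\E[G_S(X_k)\mid S]}{\sqrt{\log(1/\gamma)/n}}\longrightarrow1.
\]
The first limit is uniform in $S$, and the second holds in probability.
\end{proposition}

Along this sequence, the ratio of the bound in Theorem~\ref{thm:main} to the true error tends to $1/(1-\eps)$. Since $\eps$ is arbitrary, neither the constant $\sqrt2$ nor the constant $\frac12$ can be lowered.

\section{Controlling the Discrepancy Between the Kernels}\label{sec:discrepancy}

We now derive bounds that involve the transitions of the algorithm instead of its densities. We treat noisy algorithms first, on average and then for a single run, and we end with non-noisy algorithms.

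\subsection{Explicit bounds for noisy algorithms}

The natural cost of step $j$ is the local divergence
\[
D_j:=\int\KL{K_j(x,\cdot)}{P(x,\cdot)}\,\der\mu_j(x).
\]
By the chain rule and data processing,
\begin{equation}\label{eq:chain}
H_{j+1}\le H_j+D_j,
\end{equation}
but the resulting bound grows with $k$. \citet[Section~4.1]{dupuis} bound their expansion term by a multiple of the local divergence plus a remainder that depends on the unknown density. We avoid such a remainder by spending a fraction of the Dirichlet form, as is done with Young's inequality for Langevin dynamics \citep{mou}. This works when the algorithm does not suppress too many moves of the prior.

\begin{assumption}[Approximate minorization]\label{ass:minor}
The pair $(\pi,P)$ satisfies the modified $\gamma$-LSI, and there are $p\in(0,1)$ and $m\in[0,p\gamma)$ such that, for all $S$, $j$, $x$ and measurable $A$,
\begin{equation}\label{eq:minor}
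K_j(x,A)\ge p\,P(x,A)-m.
\end{equation}
We then set $\kappa:=p\gamma-m$.
\end{assumption}

Unlike Doeblin's condition, \eqref{eq:minor} compares two transitions started from the same point. The slack $m$ allows unbounded likelihood ratios, such as those of Gaussian shifts.

\begin{example}
Suppose that $\KL{P(x,\cdot)}{K_j(x,\cdot)}\le b$ for all $S,j,x$, with $b>0$. Then \eqref{eq:minor} holds with $p=e^{-1-2b/\gamma}$ and $m=p\gamma/2$. Indeed, if $K_j(x,A)<pP(x,A)$, data processing gives $b\ge P(x,A)(\log(1/p)-1)$. Hence $P(x,A)\le\gamma/2$, and the right-hand side of \eqref{eq:minor} is nonpositive.
\end{example}

\begin{theorem}[Explicit bound]\label{thm:explicit}
Under Assumption~\ref{ass:minor}, let
\[
B_k:=\frac2{1-p}\sum_{j<k}(1-\kappa)^{k-1-j}D_j+(1-\kappa)^kH_0+\frac12\log\frac1\kappa+\frac{2m}\kappa.
\]
Then $(1-\eps)H_k\le B_k+\log(1/\eps)+8$. Consequently, with probability at least $1-\zeta$, for all $k\ge1$,
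\[
\gap\le\frac{C_\eps\Sigma}{\sqrt n}\,(B_k+\Lambda)^{1/2}.
\]
\end{theorem}

If $D_j\le D$ for all $j$, the first term of $B_k$ is at most $2D/((1-p)\kappa)$, so the bound is time-uniform. No diffusion structure, curvature or reversibility is involved. The next result shows that $p\gamma-m$ is the correct rate and that it has to be positive.

\begin{proposition}[Optimality of the rate]\label{prop:rate}
Let $p,\gamma\in(0,1)$. For every $M\ge2$, there are a prior on $M$ points satisfying the modified $\gamma$-LSI and a learning problem with $\Sigma=1$ for which the following holds.
\begin{itemize}
\item[\textup{(a)}] For each $m\in[0,p\gamma)$, some algorithm satisfying \eqref{eq:minor} has $D_j\le\log\frac1{1-\gamma}$, $H_0=\log M$ and $H_k\ge(1-\kappa)^kH_0-\log2$ for all $k$.
\item[\textup{(b)}] For $m=p\gamma$, some algorithm satisfying \eqref{eq:minor} has $H_0=0$ and $D_j\le2\gamma/(1-\gamma)$, while $\lim_k\E[G_S(X_k)\mid S]$ tends to infinity in probability as $M\to\infty$ with $n$ fixed.
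\end{itemize}
\end{proposition}

By (b), a modified LSI and small local divergences alone imply no time-uniform bound.

\subsection{Bounds for a single run}

A stronger local divergence lets us remove the average over runs as well.

\begin{theorem}[Single-run bound]\label{thm:single}
Suppose that Assumption~\ref{ass:minor} holds, that $\mu_0=\pi$, and that $\chi^2(K_j(x,\cdot)\,\|\,P(x,\cdot))\le c$ for all $S,j,x$. Then, for each $k\ge1$, with probability at least $1-\zeta$ over $(S,X_k)$,
\[
|G_S(X_k)|\le\frac{2\Sigma}{\sqrt n}\Big\{\frac2\kappa\Big(p\gamma+\frac c{1-p}\Big)\log\frac{16p\gamma}{\kappa\zeta}+\log\frac{17}{\kappa\zeta}\Big\}^{1/2}.
\]
\end{theorem}

For $p=1/2$ and $m=0$, the braces are of order $(1+c/\gamma)\log(16/\zeta)+\log(1/\gamma)$. The confidence term thus multiplies the complexity $c/\gamma$. This product is unavoidable.

\begin{proposition}\label{prop:product}
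Let $\gamma\le1/2$, $0<c\le1/4$ and $k\ge1$. There is an instance of Theorem~\ref{thm:single} with $\Sigma=1$, $p=1/2$ and $m=0$ in which $\sqrt n\,G_S(X_k)\ge\sqrt{ck/2}-1$ with probability at least $\frac12e^{-2\gamma k}$.
\end{proposition}

For small $\zeta$, the choice $k=\lfloor\log(1/(2\zeta))/(2\gamma)\rfloor$ shows that $nG_S(X_k)^2$ reaches the order $(c/\gamma)\log(1/\zeta)$ with probability at least $\zeta$.

\subsection{Non-noisy algorithms}

When $D_j=\infty$, as for SGD, Theorem~\ref{thm:main} can still be used. The Wasserstein estimate of \citet[Section~4.2]{dupuis}, which follows \citet{polyanskiy}, carries over to our expansion term.

\begin{proposition}\label{prop:wasserstein}
Let $\hcal=\R^d$. Assume that for all $i\le k$, $H_i$ is finite, $v_i$ is positive and continuously differentiable, and $\|\nabla\log v_i(x)\|\le L_1\|x\|+L_0$. Write $\|\nu\|^2:=\int\|x\|^2\der\nu$. Then, whenever these moments are finite,
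\[
\Delta_j\le W_2(\mu_jK_j,\mu_jP)\Big(\frac{L_1}2\|\mu_jK_j\|+\frac{L_1}2\|\mu_jP\|+L_0\Big),
\]
where $W_2$ is the quadratic Wasserstein distance.
\end{proposition}

\begin{proof}
Since $F_t$ is a mixture of the $v_i$, we have $\|\nabla F_t(x)\|\le(L_1\|x\|+L_0)F_t(x)$, so $\|\nabla g_t(x)\|\le L_1\|x\|+L_0$. Integrating along a segment and averaging over $t$ gives
\[
\psi_j(y)-\psi_j(y')\le\|y-y'\|\Big(\frac{L_1}2\|y\|+\frac{L_1}2\|y'\|+L_0\Big).
\]
Integrate against an optimal coupling, and use the Cauchy--Schwarz and Minkowski inequalities.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Sanity check: Gaussian priors and SGLD}

We first check that Theorem~\ref{thm:flow} reproduces the known constants for Gaussian priors.

\begin{corollary}\label{cor:ou}
Let $P(x,\cdot)=\mathcal N((1-\kappa)x,\sigma^2I_d)$ with $\kappa\in(0,1)$, and let $\pi$ be its invariant law. For any algorithm, with probability at least $1-\zeta$, for all $k\ge1$,
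\[
\gap\le\frac{C_\eps\Sigma}{\sqrt n}\Big\{(2-\kappa)\sum_{j<k}(1-\kappa)^{k-1-j}D_j+(1-\kappa)^kH_0+\frac12\log\frac1\kappa+\Lambda\Big\}^{1/2}.
\]
\end{corollary}

Consider SGLD, $X_{j+1}=(1-\lambda\eta)X_j-\eta\widehat g_j+\sigma\xi_j$, with stochastic gradients $\widehat g_j$ and independent standard Gaussian vectors $\xi_j$. Taking $\kappa=\lambda\eta$, convexity gives $D_j\le\frac{\eta^2}{2\sigma^2}\E[\|\widehat g_j\|^2\mid S]$. We obtain the coefficient and the rate of \citet[Section~5.1]{dupuis}, now for the iterates. Their estimate of the local divergence for gradient descent with noise injection can be inserted in the same way. We claim no novelty for SGLD, for which discrete-time bounds go back to \citet{mou}. Moreover, Gaussian priors are hypercontractive, so one-step arguments like that of \citet{salez} also apply to them.

\subsection{Mini-batch simulated annealing}

\citet{dupuis} mention discrete parameter spaces as a direction for future work. The following application covers them. Let $Q$ be a data-free proposal kernel such that $(\pi,Q)$ satisfies the modified $\gamma_Q$-LSI. Start from $X_0\sim\pi$. At step $j$, draw $Y_j\sim Q(X_j,\cdot)$ and compute a score $T_j\in[-\tau,\tau]$, where $\tau\le1$. Following the rule of \citet{barker}, set
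\[
X_{j+1}=Y_j\ \text{ with probability }\ \frac1{1+e^{T_j}},\qquad X_{j+1}=X_j\ \text{ otherwise.}
\]
The score may depend on $S$, on $Y_j$, on the past and on fresh randomness. Typically, it is the difference between the mini-batch losses at $Y_j$ and $X_j$, divided by the current temperature and clipped.

\begin{corollary}\label{cor:annealing}
With probability at least $1-\zeta$ over $S$, for all $k\ge1$,
\[
\gap\le\frac{C_\eps\Sigma}{\sqrt n}\Big\{\frac12\sum_{j<k}\Big(1-\frac{\gamma_Q}4\Big)^{k-1-j}\E[T_j^2\mid S]+\frac12\log\frac4{\gamma_Q}+\Lambda\Big\}^{1/2}.
\]
Moreover, for each $k\ge1$, with probability at least $1-\zeta$ over $(S,X_k)$,
\[
|G_S(X_k)|\le\frac{2\Sigma}{\sqrt n}\Big\{\Big(2+\frac{4\tau^2}{\gamma_Q}\Big)\log\frac{16}\zeta+\log\frac{68}{\gamma_Q\zeta}\Big\}^{1/2}.
\]
\end{corollary}

The squared scores play the role of the squared gradients in SGLD, and the first term in the first bound is at most $2\tau^2/\gamma_Q$. If $\pi$ is a product of $d$ arbitrary laws, possibly discrete or heavy-tailed, and $Q$ resamples a uniformly chosen coordinate, tensorization of entropy gives $\gamma_Q=1/d$. If $Q$ is the bases-exchange walk of a matroid of rank $r$, for instance on sparsity masks with $r$ active weights, then one can take $\gamma_Q=1/r$ \citep{cryan}. With a varying temperature the algorithm is not time-homogeneous, so neither \eqref{eq:source} nor the bound of \citet{harel} applies to it.

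\section{Conclusion and Future Work}

We showed that a modified LSI for the prior chain controls the generalization error of the actual iterates of a learning algorithm. The worst-case price of removing the Poisson clock is $\frac12\log(1/\gamma)$ to leading order. Under approximate minorization, the bound involves only one-step divergences, and it extends to single runs.

\paragraph{Future work.}
The prior in Proposition~\ref{prop:price} is strongly non-reversible, and we do not know the exact price for reversible priors. It would also be useful to let the slack $m$ depend on the state and to allow time-dependent prior kernels.

\appendix

\section{Omitted proofs of Section~\ref{sec:flow}}

\subsection{Proof of Theorem~\ref{thm:flow}}\label{app:flow}

Let $\beta:=1-\kappa$ and $\delta:=\sqrt\kappa$, and extend $\omega$ by zero to $\Z$. All series below converge absolutely by \eqref{eq:integrable}. Since $\omega_j\le1$ and $\eps\le1/4$,
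\begin{equation}\label{eq:mass}
Z_t\le1,\qquad\sum_tZ_t=\sum_j\omega_j\le\frac1\kappa+\eps\le\frac5{4\kappa}.
\end{equation}
Consecutive values of $\theta$ have a ratio in $[e^{-\delta},e^\delta]$. Hence all the $F_t$ vanish on the same set, and outside this set
\begin{equation}\label{eq:ratio}
\frac{Z_tF_t}{Z_{t-1}F_{t-1}}\in[e^{-\delta},e^\delta],\qquad\frac{Z_t}{Z_{t-1}}\in[e^{-\delta},e^\delta].
\end{equation}
It follows that $|g_t-g_{t-1}|\le2\delta$. A shift of the summation index gives
\begin{equation}\label{eq:shift}
\psi_j-\psi_{j-1}=\sum_t\theta(t-j)(g_t-g_{t-1}),\qquad\text{so}\qquad|\psi_j-\psi_{j-1}|\le2\delta\le2.
\end{equation}

\paragraph{Step 1: dissipation in each window.}
Let $b_t:=a_t+(\kappa+m)g_t$. As $\pi(f_t)=2$, we have $\Ent_\pi(f_t)=\pi(f_tg_t)-\log4$, so (E.2) reads $\pi(f_tb_t)\le(\kappa+m)\log4$. By (E.1), $g_t\ge0$ and the invariance of $\pi$, we have $\pi(b_t)\ge0$ and $b_t\ge-g_t$. In particular, $\pi(F_tb_t)\le(\kappa+m)\log4$.

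Condition (E.3) says that $\mu_{j+1}(g_t)-\beta\mu_j(g_t)-c_{j,t}\le\mu_j(b_t)$. Therefore,
\begin{align*}
\sum_{j<k}\omega_j\theta(t-j)\big[\mu_{j+1}(g_t)-\beta\mu_j(g_t)-c_{j,t}\big]
&\le Z_t\,\pi(F_tb_t)-\eps\,\theta(t-k)\mu_k(b_t)\\
&\le(\kappa+m)Z_t\log4+\eps\,\theta(t-k)\mu_k(g_t).
\end{align*}
Summing over $t$ and using \eqref{eq:mass}, we obtain
\begin{equation}\label{eq:step1}
A:=\sum_{j<k}\omega_j\big[\mu_{j+1}(\psi_j)-\beta\mu_j(\psi_j)\big]\le\sum_{j<k}\omega_jc_j+\frac54\Big(1+\frac m\kappa\Big)\log4+\eps\,\mu_k(\psi_k).
\end{equation}

\paragraph{Step 2: summation by parts.}
Let $R:=\sum_{j=0}^k\omega_j\mu_j(\psi_j-\psi_{j-1})$. We have $\omega_{k-1}=1$, $\beta\omega_0=\beta^k$, and $\omega_{j-1}=\beta\omega_j$ for $1\le j<k$. Hence
\[
\sum_{j<k}\omega_j\mu_{j+1}(\psi_j)=\mu_k(\psi_{k-1})-\beta^k\mu_0(\psi_{-1})+\beta\sum_{j<k}\omega_j\mu_j(\psi_{j-1}),
\]
and so
\[
A=(1-\beta\eps)\mu_k(\psi_{k-1})+\beta\eps\,\mu_k(\psi_k)-\beta^k\mu_0(\psi_{-1})-\beta R.
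\]
By \eqref{eq:dv}, $\mu_0(g_t)\le H_0+\log2$ for every $t$. Together with \eqref{eq:shift}, this yields
\begin{equation}\label{eq:step2}
A\ge\mu_k(\psi_k)-2-\beta^kH_0-\log2-\beta R.
\end{equation}

\paragraph{Step 3: the cost of sliding the window.}
By \eqref{eq:shift} and $F_t=f_t-1$,
\[
R=\sum_tZ_t\,\pi\big(F_t(g_t-g_{t-1})\big)=\sum_tZ_t\,\pi\Big(f_t\log\frac{f_t}{f_{t-1}}\Big)+\sum_t(Z_{t+1}-Z_t)\,\pi(g_t).
\]
The log-sum inequality gives $f_t\log(f_t/f_{t-1})\le F_t\log(F_t/F_{t-1})$. Under the law $F_t\,\der\pi$, the variable $V:=\log(F_t/F_{t-1})$ satisfies $\E e^{-V}=1$, and by \eqref{eq:ratio} it lies in an interval of length $2\delta$. Hoeffding's lemma gives $0=\log\E e^{-V}\le-\E V+\delta^2/2$. By \eqref{eq:mass}, the first sum on the right is thus at most $5/8$.

For the second sum, Jensen's inequality gives $0\le\pi(g_t)\le\log2$. Moreover, $Z_{t+1}-Z_t=\sum_j(\omega_{j+1}-\omega_j)\theta(t-j)$. As $\omega$ is unimodal with maximum $1$,
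\[
\sum_t(Z_{t+1}-Z_t)_+\le\sum_j(\omega_{j+1}-\omega_j)_+=1.
\]
We conclude that
\begin{equation}\label{eq:step3}
R\le\tfrac58+\log2.
\end{equation}

\paragraph{Step 4: extracting the last iterate.}
Since $Z_t\le1$, we have $f_t\ge\eps\,\theta(t-k)v_k$. Hence
\[
\mu_k(\psi_k)\ge H_k-\log\frac1\eps-\sum_i\theta(i)\log\frac1{\theta(i)}.
\]
The last sum equals $\log\coth(\delta/2)+\delta/\sinh\delta$. As $\coth(\delta/2)\le1+2/\delta\le3/\delta$,
\begin{equation}\label{eq:step4}
\mu_k(\psi_k)\ge H_k-\Big(\log\frac1\eps+\frac12\log\frac1\kappa+\log3+1\Big).
\end{equation}
Combining \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} gives
\[
(1-\eps)\mu_k(\psi_k)\le\sum_{j<k}\omega_jc_j+\beta^kH_0+\frac54\Big(1+\frac m\kappa\Big)\log4+\frac{21}8+\log4.
\]
The theorem follows from \eqref{eq:step4}, because $\frac54\log4<2$ and $\frac94\log4+\frac{21}8+\log3+1<8$. \qed

\subsection{Proof of Proposition~\ref{prop:price}}\label{app:price}

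On a finite set $\hcal$, we call \emph{Gaussian selection} the problem with $z\sim\mathcal N(0,I)$ in $\R^\hcal$ and $\ell(x,z)=-z(x)$. Then $\Sigma=1$, and the variables $\sqrt n\,G_S(x)$ are independent standard Gaussians. Recall that the maximum of $M$ such variables, and that of their absolute values, are equivalent to $\sqrt{2\log M}$ in probability.

\paragraph{The prior.}
Let $\hcal=\Z_M\cup\{*\}$, let $U$ be uniform on the cycle $\Z_M$, and let $\eta=M^{-5}$. Define
\[
P(x,\cdot)=(1-\eta)\delta_{x+1}+\eta\,\delta_*\quad(x\in\Z_M),\qquad P(*,\cdot)=U.
\]
The law $\pi=(U+\eta\delta_*)/(1+\eta)$ is invariant. We claim that the modified LSI holds with $\gamma=1/(2M^2)$.

Let $f>0$, normalized by $U(f)=1$. Write $f^+(x)=f(x+1)$ and $f_*=f(*)$, and let $o$ be the oscillation of $\sqrt f$ on $\Z_M$. The KL divergence dominates the squared Hellinger distance, so
\[
U\Big(f\log\frac f{f^+}\Big)\ge U\big((\sqrt f-\sqrt{f^+})^2\big)\ge U\big(|\sqrt f-\sqrt{f^+}|\big)^2\ge\frac{4o^2}{M^2}.
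\]
On the other hand, $\Ent_U(f)\le U((f-1)^2)\le o^2\,U((\sqrt f+1)^2)\le4o^2$.

Let $J:=U\big((f-f_*)\log(f/f_*)\big)$. Jensen's inequality gives $J\ge(f_*-1)\log f_*\ge h(f_*-1)$. Since $\Ent_\pi(f)\le\pi(h(f-1))$, we get
\[
(1+\eta)\Ent_\pi(f)\le\Ent_U(f)+\eta J,\qquad(1+\eta)\,\ecal(\log f,f)=(1-\eta)\,U\Big(f\log\frac f{f^+}\Big)+\eta J.
\]
This proves the claim.

\paragraph{The algorithm.}
Consider Gaussian selection, and let $x_S$ maximize $G_S$ on $\Z_M$. Start from $X_0=*$. Set $K_j(*,\cdot)=\delta_{x_S}$, and $K_j(x,\cdot)=P(x,\cdot)$ for $x\in\Z_M$. Take $k=M^3+1$.

With $L:=\log(1+1/\min_x\pi(x))=O(\log M)$, we have $H_0\le L$ and $0\le\psi_j\le L$. Hence $|\Delta_j|\le L\mu_j(*)$. As $\mu_j(*)\le\eta$ for $j\ge1$, the first quantity in the statement is at most $L(2(1-\gamma)^{M^3}+\eta/\gamma)$, which tends to $0$.

Finally, $X_1=x_S$, and with probability at least $1-M^{-2}$ the next $M^3$ steps stay on the cycle, in which case $X_k=x_S$. Thus $|\E[G_S(X_k)\mid S]-G_S(x_S)|\le2M^{-2}\max_x|G_S(x)|$. The second limit follows, since $2\log M\sim\log(1/\gamma)$. \qed

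\section{Omitted proofs of Section~\ref{sec:discrepancy}}

The proofs of both theorems use the following decomposition. Fix $j$ and $x$ such that $K_j(x,\cdot)$ has a density $r$ with respect to $P(x,\cdot)$, and let $q:=(r-p)_+/(1-p)$. Then
\begin{equation}\label{eq:split}
r=p+(1-p)q-(p-r)_+,\qquad q-1=\max\Big(\frac{r-1}{1-p},-1\Big),\qquad\int(p-r)_+\,\der P(x,\cdot)\le m.
\end{equation}
The last inequality is \eqref{eq:minor} for $A=\{r<p\}$.

\subsection{Proof of Theorem~\ref{thm:explicit}}

We may assume that $B_k<\infty$. Then $H_0,\dots,H_k$ are finite by \eqref{eq:chain}. We apply Theorem~\ref{thm:flow} with
\[
a_t:=p\,(P-I)g_t+(1-p)\Big(\frac{Pf_t}{f_t}-1\Big),\qquad c_{j,t}:=\frac{2D_j}{1-p}.
\]
The function $a_t$ belongs to $L^1(f_t\,\der\pi)$ by \eqref{eq:integrable} and the invariance of $\pi$. Condition (E.1) follows from $e^u-1\ge u$. Invariance also gives $\pi(f_ta_t)=-p\,\ecal(\log f_t,f_t)$, so (E.2) follows from the modified LSI and $p\gamma=\kappa+m$.

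It remains to prove (E.3). For $\mu_j$-almost every $x$, the density $r$ exists and $Pf_t(x)<\infty$. Put $u(y):=g_t(y)-g_t(x)\ge-g_t(x)$. By \eqref{eq:split} and Young's inequality $qu\le e^u-1+h(q-1)$,
\begin{equation}\label{eq:young}
ru\le pu+(1-p)(e^u-1)+(1-p)h(q-1)+(p-r)_+\,g_t(x).
\end{equation}
The function $h(y)/y^2=\int_0^1\frac{1-w}{1+wy}\,\der w$ is decreasing on $[-1,\infty)$, with value $1$ at $-1$ and $1/2$ at $0$. If $r\ge1$, this gives $h(q-1)\le h(r-1)/(1-p)^2$. If $r<1$, it gives
\[
h(q-1)\le(q-1)^2\le\frac{(r-1)^2}{(1-p)^2}\le\frac{2h(r-1)}{(1-p)^2}.
\]
Integrating \eqref{eq:young} against $P(x,\cdot)$ therefore yields
\[
(K_j-I)g_t(x)\le a_t(x)+m\,g_t(x)+\frac2{1-p}\KL{K_j(x,\cdot)}{P(x,\cdot)}.
\]
Integration against $\mu_j$ gives (E.3). Theorem~\ref{thm:flow} and Lemma~\ref{lem:pac} conclude the proof. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

Consider Gaussian selection on $M$ points (Appendix~\ref{app:price}), with $\pi$ uniform and $P=(1-\gamma)I+\gamma\Pi$. By Jensen's inequality,
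\[
\ecal(\log f,f)=\gamma\big(\pi(f\log f)-\pi(f)\pi(\log f)\big)\ge\gamma\,\Ent_\pi(f).
\]

(a) Take $K_j=(1-\kappa)I+\kappa\Pi$ and $\mu_0=\delta_{x_0}$. Since $\kappa\le\gamma$, we have $pP-K_j\le m\Pi$ and $K_j\le P/(1-\gamma)$. This gives \eqref{eq:minor} and the bound on $D_j$. Moreover, $\mu_k(x_0)\ge(1-\kappa)^k$, and data processing gives $H_k\ge\mu_k(x_0)\log M-\log2$.

(b) Let $x_S$ maximize $G_S$. Take $\mu_0=\pi$ and $K_j(x,\cdot)=(1-\eta)\delta_x+\eta\,\delta_{x_S}$ with $\eta=\gamma^2/M$. Then $pP-K_j\le p\gamma\Pi$, which gives \eqref{eq:minor}. By $\mathrm{KL}\le\chi^2$ and convexity,
\[
D_j\le\frac\gamma{1-\gamma}+\frac{\eta M}\gamma\le\frac{2\gamma}{1-\gamma}.
\]
Finally, $\mu_k\to\delta_{x_S}$, and $G_S(x_S)\sim\sqrt{2\log M/n}$ in probability. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

Let
\[
s:=\frac{\kappa}{2\,(p\gamma+c/(1-p))}\in(0,1/2].
\]
We bound $\mu_k(v_k^s)$, and then use a pointwise change of measure, as in disintegrated PAC-Bayesian bounds \citep{blanchard,catoni}.

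\paragraph{Step 1: a Beckner inequality.}
The fact that modified LSIs imply Beckner inequalities is due to \citet{adamczak}. As $P$ need not be reversible, we derive the form that we use. Let $F\ge0$ belong to $L^2(\pi)$. The modified LSI for $1+\lambda F$, with $\lambda>0$, reads
\[
\lambda\,\pi\big(F\,(I-P)\log(1+\lambda F)\big)\ge\gamma\big[\pi(h(\lambda F))-h(\lambda\pi(F))\big].
\]
By scaling, $\int_0^\infty\log(1+\lambda y)\lambda^{-1-s}\der\lambda=A_sy^s$ for some $A_s\in(0,\infty)$. Integrating in $y$ gives $\int_0^\infty h(\lambda y)\lambda^{-2-s}\der\lambda=A_sy^{1+s}/(1+s)$. We integrate the displayed inequality against $\lambda^{-2-s}\der\lambda$ and apply Tonelli's theorem to each of its four terms. All four integrals are finite because $F\in L^2(\pi)$. This gives
\begin{equation}\label{eq:beckner}
\pi\big(F\,(I-P)F^s\big)\ge\frac\gamma{1+s}\big[\pi(F^{1+s})-\pi(F)^{1+s}\big].
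\end{equation}

\paragraph{Step 2: a one-step estimate.}
For bounded $\varphi$, the Cauchy--Schwarz inequality gives $(K_j\varphi)^2\le(1+c)P(\varphi^2)$. By duality and induction, each $v_j$ exists and belongs to $L^2(\pi)$. Set $\beta:=1-\kappa/2$ and
\[
F:=1+v_k+2\sum_{j<k}\beta^{k-1-j}v_j,\qquad g:=F^s,\qquad Z:=\pi(F)\le\frac6\kappa.
\]
For $q,w\ge0$, Young's inequality gives $(1+s)qw^s\le q^{1+s}+sw^{1+s}$, and concavity gives $q^s\le1+s(q-1)$. Together they imply
\begin{equation}\label{eq:young2}
q\,(w^s-1)\le\frac s{1+s}\big[w^{1+s}-1+(q-1)^2\big].
\end{equation}
Take $w=F(y)/F(x)$, so that $(K_j-I)g(x)=g(x)\int r\,(w^s-1)\,\der P(x,\cdot)$. Using \eqref{eq:split}, \eqref{eq:young2}, $1-w^s\le1$ and $|q-1|\le|r-1|/(1-p)$, we obtain
\[
(K_j-I)g\le a+\Big(m+\frac{sc}{1-p}\Big)g,\qquad a:=p\,(P-I)g+\frac{(1-p)s}{1+s}\cdot\frac{(P-I)F^{1+s}}F.
\]
By the choice of $s$, we have $\frac\kappa2+m+\frac{sc}{1-p}=p\gamma(1-s)\le\frac{p\gamma}{1+s}$. Hence
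\[
K_jg-\beta g\le b:=a+\frac{p\gamma}{1+s}\,g.
\]

\paragraph{Step 3: telescoping.}
By \eqref{eq:beckner} and invariance, $\pi(Fb)\le p\gamma Z^{1+s}$. By \eqref{eq:young2} with $q=1$, we have $b\ge a\ge(P-I)g$. Thus $\pi(b)\ge0$ and $b\ge-g$. It follows that
\[
\mu_k(g)-\beta^k\pi(g)\le\sum_{j<k}\beta^{k-1-j}\mu_j(b)=\frac12\big[\pi(Fb)-\pi(b)-\mu_k(b)\big]\le\frac12\big[p\gamma Z^{1+s}+\mu_k(g)\big].
\]
Since $\mu_k(g)<\infty$, $\pi(g)\le Z^s$ and $p\gamma\ge\kappa$, we get, for every $S$,
\begin{equation}\label{eq:renyi}
\mu_k(v_k^s)\le\mu_k(g)\le(2+p\gamma Z)Z^s\le\frac{8p\gamma}\kappa\Big(\frac6\kappa\Big)^s.
\end{equation}

\paragraph{Step 4: change of measure.}
As $\hcal$ is standard Borel, $v_k$ can be chosen jointly measurable in $(S,x)$. By \eqref{eq:square} with $\lambda=1/2$,
\[
\E\Big[\frac{e^{nG_S(X_k)^2/(4\Sigma^2)}}{v_k(X_k)}\Big]\le\E\,\pi\big(e^{nG_S^2/(4\Sigma^2)}\big)\le\sqrt2.
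\]
Apply Markov's inequality to this estimate and to \eqref{eq:renyi}, each at level $\zeta/2$. With probability at least $1-\zeta$,
\[
\frac{nG_S(X_k)^2}{4\Sigma^2}\le\log v_k(X_k)+\log\frac{2\sqrt2}\zeta\le\frac1s\log\frac{16p\gamma}{\kappa\zeta}+\log\frac{12\sqrt2}{\kappa\zeta}.
\]
The result follows from $12\sqrt2<17$. \qed

\subsection{Proof of Proposition~\ref{prop:product}}

Let $\pi$ be uniform on $\hcal=\{-1,1\}^k$, let $z\sim\mathcal N(0,I_k)$, and let $\ell(x,z)=-\langle x,z\rangle/\sqrt k$. Then $\Sigma=1$ and $\sqrt n\,G_S(x)=\langle x,\xi\rangle/\sqrt k$, where $\xi:=n^{-1/2}\sum_iz_i\sim\mathcal N(0,I_k)$.

With probability $\gamma$, the kernel $P$ resamples the state from $\pi$. Otherwise, it deletes the first coordinate and appends a uniform sign. Both operations preserve $\pi$, so their Dirichlet forms are nonnegative, and the first one alone gives the modified $\gamma$-LSI. The kernel $K_j$ is the same, except that the appended sign has mean $\sqrt c\,\mathrm{sign}(\xi_{j+1})$. Then $(1-\sqrt c)P\le K_j\le(1+\sqrt c)P$, so the hypotheses hold with $\mu_0=\pi$.

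With probability $(1-\gamma)^k\ge e^{-2\gamma k}$, independently of $S$ and of the appended signs, no resampling occurs in the first $k$ steps. On this event, $\sqrt n\,G_S(X_k)$ is $k^{-1/2}$ times a sum of $k$ independent variables, each with mean $\sqrt c\,\E|\xi_1|\ge\sqrt{c/2}$ and second moment $1$. By Cantelli's inequality, it is at least $\sqrt{ck/2}-1$ with conditional probability at least $1/2$. \qed

\section{Omitted proofs of Section~\ref{sec:applications}}

\subsection{Proof of Corollary~\ref{cor:ou}}

By \eqref{eq:chain}, we may assume that $H_0,\dots,H_k$ and $D_0,\dots,D_{k-1}$ are finite. Let $\varrho=1-\kappa$. The hypercontractivity theorem of \citet{nelson} states that $\|P\varphi\|_{L^{q_2}(\pi)}\le\|\varphi\|_{L^{q_1}(\pi)}$ whenever $1<q_1\le q_2$ and $\varrho^2\le(q_1-1)/(q_2-1)$. We take $q_1=1+\varrho$ and $q_2=1+1/\varrho$, so that $q_1/q_2=\varrho$.

In Theorem~\ref{thm:flow}, choose $m=0$, $a_t=q_1\log P(f_t^{1/q_1})-g_t$ and $c_{j,t}=q_1D_j$. Condition (E.1) is Jensen's inequality. Condition (E.3) follows from \eqref{eq:dv}, applied to $g_t/q_1$ and the measures $K_j(x,\cdot)$ and $P(x,\cdot)$. For the density $f=f_t/2$, inequality \eqref{eq:dv} and hypercontractivity give
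\[
q_2\,\pi\big(f\log P(f^{1/q_1})\big)\le\Ent_\pi(f)+\log\pi\big((P(f^{1/q_1}))^{q_2}\big)\le\Ent_\pi(f).
\]
Hence $\pi(fa_t)\le(\varrho-1)\Ent_\pi(f)$, which is (E.2) by homogeneity. Together with $a_t\ge-g_t$, this also shows that $a_t$ is integrable. We conclude by Theorem~\ref{thm:flow} and Lemma~\ref{lem:pac}. \qed

\subsection{Proof of Corollary~\ref{cor:annealing}}

Let $P=(I+Q)/2$, which accepts each proposal with probability $1/2$. It satisfies the modified LSI with $\gamma=\gamma_Q/2$. The algorithm accepts and rejects with probability at least $1/(1+e)\ge1/4$ each. Thus $K_j\ge P/2$, and Assumption~\ref{ass:minor} holds with $p=1/2$, $m=0$ and $\kappa=\gamma_Q/4$.

The KL and $\chi^2$-divergences of a Bernoulli law with parameter $1/(1+e^T)$ from a fair coin are, respectively,
\[
\int_0^{|T|}\frac{u\,\der u}{4\cosh^2(u/2)}\le\frac{T^2}8\qquad\text{and}\qquad\tanh^2(T/2)\le\frac{T^2}4.
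\]
The proposal has the same law under both kernels. Convexity and data processing therefore give $D_j\le\E[T_j^2\mid S]/8$ and $\chi^2(K_j(x,\cdot)\,\|\,P(x,\cdot))\le\tau^2/4$. The two bounds follow from Theorems~\ref{thm:explicit} and~\ref{thm:single}. \qed

\begin{thebibliography}{99}

\bibitem[Adamczak et~al.(2022)]{adamczak}
R.~Adamczak, B.~Polaczyk, and M.~Strzelecki. Modified log-Sobolev inequalities, Beckner inequalities and moment estimates. \emph{Journal of Functional Analysis}, 282, 2022.

\bibitem[Barker(1965)]{barker}
A.~A. Barker. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Australian Journal of Physics}, 18, 1965.

\bibitem[Blanchard and Fleuret(2007)]{blanchard}
G.~Blanchard and F.~Fleuret. Occam's hammer. In \emph{COLT}, 2007.

\bibitem[Bobkov and Tetali(2006)]{bobkov}
S.~G. Bobkov and P.~Tetali. Modified logarithmic Sobolev inequalities in discrete settings. \emph{Journal of Theoretical Probability}, 19, 2006.

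\bibitem[Caputo et~al.(2024)]{caputo}
P.~Caputo, Z.~Chen, Y.~Gu, and Y.~Polyanskiy. Entropy contractions in Markov chains: half-step, full-step and continuous-time. arXiv:2409.07689, 2024.

\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes Monograph Series 56, 2007.

\bibitem[Cryan et~al.(2021)]{cryan}
M.~Cryan, H.~Guo, and G.~Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. \emph{Annals of Probability}, 49, 2021.

\bibitem[Diaconis and Saloff-Coste(1996)]{diaconis}
P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6, 1996.

\bibitem[Dupuis et~al.(2025)]{dupuis}
B.~Dupuis, M.~Haddouche, G.~Deligiannidis, and U.~Simsekli. Generalization bounds for Markov algorithms through entropy flow computations. arXiv:2502.07584, 2025.

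\bibitem[Futami and Fujisawa(2023)]{futami}
F.~Futami and M.~Fujisawa. Time-independent information-theoretic generalization bounds for SGLD. In \emph{NeurIPS}, 2023.

\bibitem[Harel et~al.(2025)]{harel}
I.~Harel, Y.~Wolanowsky, G.~Vardi, N.~Srebro, and D.~Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In \emph{NeurIPS}, 2025.

\bibitem[Lee et~al.(2026)]{lee}
D.~Lee, W.~Lu, A.~Makur, and J.~Singh. Doeblin curves. arXiv:2606.19859, 2026.

\bibitem[Li et~al.(2020)]{li}
J.~Li, X.~Luo, and M.~Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. In \emph{ICLR}, 2020.

\bibitem[McAllester(1999)]{mcallester}
D.~McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37, 1999.

\bibitem[Mou et~al.(2018)]{mou}
W.~Mou, L.~Wang, X.~Zhai, and K.~Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. In \emph{COLT}, 2018.

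\bibitem[Nelson(1973)]{nelson}
E.~Nelson. The free Markoff field. \emph{Journal of Functional Analysis}, 12, 1973.

\bibitem[Polyanskiy and Wu(2016)]{polyanskiy}
Y.~Polyanskiy and Y.~Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Transactions on Information Theory}, 62, 2016.

\bibitem[Salez(2026)]{salez}
J.~Salez. Hyper-contractivity and entropy decay in discrete time. arXiv:2602.17305, 2026.

\bibitem[Wang et~al.(2023)]{wang}
H.~Wang, R.~Gao, and F.~P. Calmon. Generalization bounds for noisy iterative algorithms using properties of additive noise channels. \emph{Journal of Machine Learning Research}, 24, 2023.

\end{thebibliography}

\end{document}
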